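# Stackelberg inventory competition with log-concave demands and at-cost supply: A threshold between uniqueness and NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manufacturer chooses the stock of her own channel, and $n$ retailers then choose theirs. Primary demands are independent and log-concave, wholesale prices equal the production cost, and at most a fraction $\varepsilon<1$ of any channel's unmet demand switches to other channels. Let every retailer's critical fractile be at least $q$. If $\varepsilon\le 1/(2\ln(1/q)+19)$, the manufacturer's profit is concave and the Stackelberg equilibrium is unique, for every $n$. If $\varepsilon>1/(2\ln(1/q))$, there are games with arbitrarily many Stackelberg equilibria and games with exponentially many local optima. It is then also NP-hard to decide whether the manufacturer stocks more than in the Nash equilibrium. When fractiles are unrestricted but each retailer receives customers from at most $d$ channels, the threshold lies between $1/(d+1)$ and $1/d$. With a positive wholesale margin, uniqueness can fail for one retailer and uniform demands.

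## 1. Introduction

A manufacturer who runs her own sales channel competes with the retailers she supplies, because a customer who meets a stockout may try another channel. If she can commit to her stock first, she must anticipate how the whole network of retailers will adjust. Her decision is a single number, so one might expect her problem to be well behaved under standard assumptions on demand.

Hoseininia, Didehvar and Seyyed Esfahani (2009), hereafter HDS, study this game with an arbitrary number of retailers and state two results about it. Their Proposition 3 gives uniqueness of the Stackelberg equilibrium under margin conditions and an inequality on the derivatives of demand densities. Their Proposition 4 says that, when wholesale prices equal the production cost, the leader stocks more than in the simultaneous game.

This paper asks how far these two statements can be taken for independent log-concave demands, a class that includes the uniform, exponential and truncated normal distributions. For at-cost supply, the answer depends on the product of the total substitution rate and $2\ln(1/q)$, where $q$ is a lower bound on the retailers' critical fractiles. Below a threshold, the leader solves a concave problem however many retailers follow. Above it, the retailers' equilibrium can evaluate any Boolean formula on digits of the leader's stock. The leader may then stock strictly less than in the Nash equilibrium, contrary to Proposition 4 of HDS, and deciding which way she moves is NP-hard. We determine the reciprocal of the threshold up to an additive constant.

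Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2. Literature review

Parlar (1988) introduces the game between two newsvendors with stockout-based substitution. Lippman and McCardle (1997) and Netessine and Rudi (2003) treat many firms, and our Lemma 1 is a version of the latter's contraction argument. Boyaci (2005) studies the simultaneous game between a manufacturer's channel and one retailer. Serin (2007) gives conditions under which one of two newsvendors gains nothing by leading. HDS allow many followers. Their Lemma 3 differentiates each retailer's response with the other retailers' stocks held fixed. The indirect responses left out of that calculation drive our examples. We know of no earlier uniqueness threshold or hardness result for this Stackelberg game.

Sugishita and Carvalho (2025) prove that bilevel linear programming is NP-complete with one upper-level variable, by making the follower extract digits of that variable. Our reduction uses the same idea. Their follower is a freely designed linear program, whereas ours are newsvendors with log-concave demands, and Proposition 1 shows that such followers cannot always do this. Telgarsky (2016) builds exponentially many oscillations by composing tent maps made of rectifiers, as we do in Appendix C. Best responses of the rectifier form also occur in Bramoullé and Kranton (2007).

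We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. In particular, convolutions and tail integrals of log-concave functions are log-concave. Hence, for a log-concave density $f$ with distribution function $F$, the ratio $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. Our main estimate is modeled on the inequality of Glaeser (1963), which bounds the slope of a nonnegative function by its value and curvature.

## 3. Modeling assumptions and notations

We use the single-period model of HDS. Channel $0$ belongs to the manufacturer and channels $1,\dots,n$ to the retailers. Channel $j$ has stock $S_j\ge0$, price $p_j$ and holding cost $h_j>0$. The production cost is $c<p_0$, and retailer $k$ pays $w_k\in[c,p_k)$.

The primary demands $X_j\ge0$ are independent, with log-concave densities $f_j$ and distribution functions $F_j$. A fraction $\alpha_{jk}\ge0$ of the unmet primary demand of channel $j$ moves to channel $k\ne j$. We call $j$ a *feeder* of $k$ if $\alpha_{jk}>0$. We assume throughout that
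$$\sum_k\alpha_{jk}\le\varepsilon<1\quad\text{for every } j .$$
All our examples also satisfy $\sum_j\alpha_{jk}\le\varepsilon$, the form of normalization printed in HDS. The overflow into channel $k$ and its total demand are
$$Y_k=\sum_j\alpha_{jk}(X_j-S_j)^+,\qquad D_k=X_k+Y_k .$$

Put $u=p_0-c$ and $H=u+h_0$. The manufacturer earns
$$uS_0-H\,E(S_0-D_0)^++\sum_{k=1}^n(w_k-c)\,E\min(S_k,D_k).\tag{1}$$
Retailer $k$ earns $(p_k-w_k)S_k-(p_k-w_k+h_k)E(S_k-D_k)^+$. Since $D_k$ has a density and its support is an interval, his best response is the unique solution of
$$P(D_k\le S_k)=q_k,\qquad q_k=\frac{p_k-w_k}{p_k-w_k+h_k}.\tag{2}$$
Every critical fractile $q_k\in(0,1)$ can be obtained by choosing $h_k$. We also write $q_0=u/H$.

Let $\mathcal G(\varepsilon,q,d)$ be the class of these games, with any $n$, in which:

- $w_k=c$ for every retailer;
- $q_k\ge q$ for every retailer;
- every retailer has at most $d\ge1$ feeders.

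We allow $d=\infty$ and, to mean no restriction on fractiles, $q=0$. Throughout, $\ell=\ln(1/q)$.

## 4. Analysis

### 4.1. The retailers' response and the Nash equilibrium

**Lemma 1.** For each stock $s=S_0$ of the manufacturer, the retailers have a unique equilibrium $S(s)$, which is continuous in $s$. Her resulting profit $\Pi(s)$ attains its maximum. If all $w_k=c$, the simultaneous game has a unique Nash equilibrium.

Stackelberg equilibria therefore correspond to the maximizers of the one-variable function $\Pi$. None of the multiplicity below comes from a choice among the followers' equilibria.

### 4.2. Uniqueness of the Stackelberg equilibrium

*Condition T1.* Either $\varepsilon\le \dfrac1{2\ell+19}$ or $\varepsilon\le\dfrac1{d+1}$.

**Proposition 1.** Under Condition T1, in every game of $\mathcal G(\varepsilon,q,d)$ the function $\Pi$ is concave and the Stackelberg equilibrium is unique. If $n=1$, this holds for every $\varepsilon<1$ without Condition T1.

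The condition involves neither the number of retailers nor the scales of their demands. By concavity, the behavior of $\Pi$ near the Nash stock determines whether the leader moves up or down from it.

### 4.3. Multiplicity and hardness

*Condition T2.* We have $q>0$, and there are a positive integer $r\le d$ and a number $y^*>0$ such that
$$\varepsilon r\Big(\frac{y^*}{1+y^*}\Big)^2>1,\qquad y^*+r\big(y^*-\ln(1+y^*)\big)<\ell .$$

**Proposition 2.** Fix $\varepsilon,q,d$ satisfying Condition T2. The following hold within $\mathcal G(\varepsilon,q,d)$.

a. For every $N$ there is a game with at least $N$ Stackelberg equilibria.

b. There are games with $n\to\infty$ retailers in which the set of stocks that give the leader more than her Nash profit has $2^{\Omega(n)}$ connected components. Each component contains a local maximum of $\Pi$.

c. It is NP-hard to distinguish games in which every Stackelberg stock of the manufacturer is strictly above her Nash stock from games in which every one is strictly below it. It is also NP-hard to decide whether her Stackelberg profit exceeds her Nash profit.

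In these games, substitution among retailers is acyclic, and all demands are rescalings of one distribution, with density proportional to $e^x$ on an interval $[0,L]$. The games in (c) are specified by rational numbers written in binary.

The construction passes the manufacturer's decision through $M$ layers of retailers. Each layer multiplies a change in log service level by about $g$ and divides the scale of demand by $R$. A change of order $g^{-M}$ in her stock costs her order $g^{-2M}$, and it can release an overflow of order $R^{-M}$ into her channel. Such changes pay when $g^2>R$, which is the first inequality of Condition T2.

Let $\varepsilon^*(q,d)$ be the supremum of the $\varepsilon<1$ for which every game in $\mathcal G(\varepsilon,q,d)$ has a unique Stackelberg equilibrium.

**Corollary.** For $0<q<1$ and finite $d$,
$$2\ln\frac1q\le\frac1{\varepsilon^*(q,\infty)}\le2\ln\frac1q+19,\qquad d\le\frac1{\varepsilon^*(0,d)}\le d+1 .$$
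All conclusions of Proposition 2 hold if $d=\infty$ and $2\varepsilon\ln(1/q)>1$. They also hold if $\varepsilon d>1$ and $q$ is small enough.

For example, with all critical fractiles at least $1/2$, the equilibrium is unique for $\varepsilon\le0.049$, and the leader's problem is NP-hard for $\varepsilon\ge0.73$. The ratio of the two bounds tends to one as $q\to0$.

### 4.4. Positive wholesale margins

Proposition 1 does not extend to $w_k>c$, however weak the substitution.

**Proposition 3.** Let $n=1$, $\alpha_{10}=0$, $0<\alpha_{01}<1$ and $0<\alpha_{01}(w_1-c)<u$. Let $X_0$ be uniform on $[0,1]$ and $X_1$ uniform on $[0,\sigma]$. For every small enough $\sigma>0$ there is a fractile $q_1$ for which the game has at least two Stackelberg equilibria.

These games satisfy the margin conditions C1, C2 and C3 of HDS. Thus the density inequality in their Proposition 3 cannot be replaced by log-concavity.

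## 5. Conclusion and future work

For independent log-concave demands and at-cost supply, we have located the substitution rate up to which the Stackelberg equilibrium is guaranteed to be unique. Its reciprocal is $2\ln(1/q)+O(1)$. Beyond the threshold bounds, no polynomial-time test decides whether leadership raises the manufacturer's stock, unless P = NP.

The hard instances use demand scales spread over an exponential range, and the gains from leading in them are exponentially small. They do not rule out good additive approximations of the leader's profit. The exact threshold at moderate fractiles remains open, as does hardness for demands of comparable scale.

## Appendices

### Appendix A: The retailers' response

**Proof of Lemma 1.** Let $T_k(S)$ be the $q_k$-quantile of $D_k$. Replacing $S$ by $S'$ changes $D_k$, and hence $T_k$, by at most $\sum_j\alpha_{jk}|S_j-S_j'|$. Summing over $k$ shows that $T$ is a contraction of modulus $\varepsilon$ in the $1$-norm. This gives a unique, Lipschitz $S(s)$. If all $w_k=c$, the manufacturer's best response is $T_0$, so the same argument applies to all $n+1$ players. Finally, $\Pi$ is continuous, and it tends to $-\infty$ because $h_0>0$ and all demands have finite means. ∎

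### Appendix B: Uniqueness

Until the last step, add an independent centered normal variable to each $X_j$ and allow all real stocks. The densities are then positive, smooth and log-concave. The substitution $X_j=S_j+t$ shows that the expectations below are smooth in $S$. The implicit function theorem and the contraction bound then show that $S(s)$ is smooth.

Primes on stocks denote derivatives in $s$. Put
$$a_j=F_j(S_j),\quad z_j=1-a_j,\quad \rho_j=\frac{f_j(S_j)}{a_j},\quad J_j=\rho_j(S_j')^2,\quad I_j=1_{\{X_j>S_j\}},$$
$$W_k=\sum_j\alpha_{jk}S_j'I_j,\qquad A_k=\sum_j\alpha_{jk}J_j .$$
For a retailer $k$, let $\tilde E$ denote expectation under the probability measure with density proportional to $f_k(S_k-Y_k)$. Put $\theta_{jk}=\tilde E I_j$.

**Lemma 2.** For each retailer $k$ and each feeder $j$ of $k$,
$$z_k\theta_{jk}\le z_j,\qquad \rho_k\tilde E\,W_k^2\le\kappa A_k,\qquad\text{where }\kappa=\min(d,\,2\ell+18).$$

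**Proof.** Write $Y=Y_k$, $\rho=\rho_k$, $A=A_k$ and $g(y)=f_k(S_k-y)$ for $y\ge0$. Then $g$ is log-concave, and log-concavity of $F_k$ gives
$$g(0)=\rho\int_0^\infty g\le\rho,\qquad \int_y^\infty g\le e^{-\rho y},\qquad Eg(Y)\ge\rho\,EF_k(S_k-Y)\ge\rho q.\tag{3}$$
Write $Y=\sum_jV_j$, where $V_j=\alpha_{jk}(X_j-S_j)^+$ and $j$ ranges over the feeders.

*The first inequality.* For $x\le S_k$ and $y\ge0$, the increasing failure rate gives
$$f_k(x-y)\le \frac{f_k(x)}{1-F_k(x)}\le \frac{f_k(x)}{z_k}.$$
So $z_kg(Y)\le g(Y-V_j)$. It follows that $z_kE[g(Y)\mid I_j=1]$ is at most both $E[g(Y)\mid I_j=0]$ and $E[g(Y)\mid I_j=1]$. It is therefore at most $Eg(Y)$, which is the claim.

*Conditional bounds.* Put $\Lambda_j=\rho_j/\alpha_{jk}$, $b_j=\alpha_{jk}|S_j'|$ and $Z=\sum_jb_jI_j$. Then $|W_k|\le Z$ and $A=\sum_j\Lambda_jb_j^2$. We may assume $A>0$. Since $f_j/F_j$ is nonincreasing, the density of $V_j$ at $y>0$ is at most $\Lambda_jP(V_j\le y)$.

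Let $\chi$ be any log-concave function on $[0,\infty)$ with $0\le\chi\le g$ and $\chi(0)=g(0)$. Put $\bar\chi(y)=\int_y^\infty\chi$, so that $\bar\chi(0)\le\chi(0)/\rho$. Let $E^\chi$ refer to the probability measure with density proportional to $\chi(Y)$. Condition on the demands of the feeders other than $j$, which fixes $y'=Y-V_j$. We claim:

(i) The conditional probability of $I_j=1$ is at most $(\Lambda_j/\rho)\min\{1,\chi(0)/\chi(y')\}$.

(ii) If $K\ge1$ and $\chi(y'+y)\le K\chi(y')$, the conditional density of $V_j$ at $y>0$ is at most $K\Lambda_j$.

Both quantities are ratios with denominator $E\chi(y'+V_j)$. The numerator in (i) is at most
$$\Lambda_j\int_0^\infty P(V_j\le y)\chi(y'+y)\,dy=\Lambda_jE\bar\chi(y'+V_j)\le\Lambda_j\frac{\bar\chi(y')}{\chi(y')}E\chi(y'+V_j),$$
because $\bar\chi/\chi$ is nonincreasing. The ratio $\bar\chi(y')/\chi(y')$ is at most both $1/\rho$ and $\chi(0)/(\rho\chi(y'))$, which proves (i). For (ii), unimodality shows that the denominator is at least $P(V_j\le y)\min\{\chi(y'),\chi(y'+y)\}$.

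Taking $\chi=g$ in (i) gives
$$\theta_{jk}\le\Lambda_j/\rho.\tag{4}$$
Hence $\rho\tilde EZ^2\le\rho d\sum_jb_j^2\theta_{jk}\le dA$. It remains to prove the bound $2\ell+18$.

*A second moment bound.* Take $K=1$ if $\chi$ is nonincreasing and $K=2$ otherwise. Call $j$ *bad* if $\chi(Y)>K\chi(Y-V_j)$. Let $\nu$ be the number of bad feeders and $Z_B=\sum_{j\text{ bad}}b_j$. If $K=1$, then $Z_B=0$.

Suppose $K=2$ and $j$ is bad. Subtracting a bad term from $Y$ more than halves $\chi$. By log-concavity, subtracting it from any smaller argument does so too. Also $\chi$ is nondecreasing on $[0,Y-V_j]$. Subtracting the other bad terms in turn gives
$$\chi(Y-V_j)\ge2^{\nu-1}\chi(0)\ge\nu\chi(0).$$
By Cauchy–Schwarz and (i),
$$E^\chi Z_B^2\le\sum_jb_j^2\,E^\chi\Big[I_j\frac{\chi(Y-V_j)}{\chi(0)}\Big]\le\frac A\rho .\tag{5}$$

Put $Z_{-j}=Z-b_jI_j$. We have $Z^2=\sum_jb_j^2I_j+\sum_jI_jb_jZ_{-j}$, and therefore
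$$Z^2\le\sum_jb_j^2I_j+Z_BZ+KAY+\sum_{j\text{ not bad}}I_j\,(b_jZ_{-j}-KAV_j)^+ .$$
By (ii), the conditional expectation of the $j$th term of the last sum is at most
$$K\Lambda_j\int_0^\infty(b_jZ_{-j}-KAy)^+dy=\frac{\Lambda_jb_j^2Z_{-j}^2}{2A}.$$
So that sum has expectation at most $E^\chi Z^2/2$. Define $x\ge0$ by $x^2=\rho E^\chi Z^2/A$. Using (i), (5) and Cauchy–Schwarz,
$$x^2\le2+2(K-1)x+2K\rho\,E^\chi Y.\tag{6}$$

*Two choices of $\chi$.* Let $\chi_1=\min(g,g(0))$ and $\chi_2=g\,1_{\{g\ge g(0)\}}$. Both are admissible, and $g\le\chi_1+\chi_2$. By (3), the support of $\chi_2$ lies in $[0,1/\rho]$. For $\chi_2$, inequality (6) thus gives $x^2\le6+2x$, so $x^2<14$. The function $\chi_1$ is nonincreasing, so (6) applies to it with $K=1$. Together these give
$$\frac\rho A\,E[g(Y)Z^2]\le16\,Eg(Y)+2E[\rho Y\chi_1(Y)].$$

We have $\chi_1(y)\le\rho e^{1-\rho y}$. For $y\le1/\rho$ this follows from $g(0)\le\rho$. For larger $y$ it follows from $\chi_1(y)/\rho\le\int_{y-1/\rho}^y\chi_1$ and (3). Since $t\le\ell+qe^{t-1}$ for all real $t$,
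$$E[\rho Y\chi_1(Y)]\le\ell\,Eg(Y)+q\rho\le(\ell+1)Eg(Y).$$
Hence $\rho\tilde EZ^2\le(2\ell+18)A$. ∎

**Proof of Proposition 1.** Let $\psi(x)=E(x-X_0)^+$, so that $\Pi(s)=us-HE\psi(s-Y_0)$. For $\Phi=F_k$ or $\Phi=\psi$, with derivatives of $\Phi$ evaluated at $S_k-Y_k$,
$$\frac d{ds}E\Phi(S_k-Y_k)=E[\Phi'\cdot(S_k'+W_k)],$$
$$\frac{d^2}{ds^2}E\Phi(S_k-Y_k)=E[\Phi''\cdot(S_k'+W_k)^2]+E\Big[\Phi'\cdot\Big(S_k''+\sum_j\alpha_{jk}S_j''I_j\Big)\Big]-\sum_j\alpha_{jk}J_jE[\Phi'\cdot(1-I_j)].\tag{7}$$
The last term comes from moving the boundary of the event $\{X_j>S_j\}$.

*The retailers.* For $\Phi=F_k$ both derivatives vanish by (2). Thus $S_k'=-\tilde EW_k$ and
$$S_k''+\sum_j\alpha_{jk}\theta_{jk}S_j''=R_k:=\tilde E\Big[-\frac{f_k'}{f_k}(S_k-Y_k)\,(S_k'+W_k)^2\Big]+\sum_j\alpha_{jk}J_j(1-\theta_{jk}).\tag{8}$$

The event $D_k\le S_k$ is jointly convex in demands and stocks. By Prékopa's theorem, its probability is log-concave in the stocks, so $T_k$ is convex. Since $\partial T_k/\partial S_j=-\alpha_{jk}\theta_{jk}$, the chain rule identifies $R_k$ with the Hessian form of $T_k$ at the vector $S'$. Hence $R_k\ge0$.

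For $x\le S_k$, log-concavity and the increasing failure rate give
$$-\frac{f_k'}{f_k}(x)\le-\frac{f_k'}{f_k}(S_k)\le \frac{f_k(S_k)}{z_k}\le\frac{\rho_k}{z_k}.$$
Also $\tilde E(S_k'+W_k)^2=\tilde EW_k^2-(S_k')^2$. By Lemma 2,
$$J_k+z_kR_k\le\rho_k\tilde EW_k^2+A_k\le(\kappa+1)A_k .$$
Put $N_j=J_j+z_j|S_j''|$, so that $N_0=\rho_0$. Using (8) and $z_k\theta_{jk}\le z_j$, we obtain for every retailer
$$N_k\le(\kappa+1)\sum_j\alpha_{jk}N_j,\qquad |S_k'|\le\sum_j\alpha_{jk}|S_j'| .\tag{9}$$

*Summing over the network.* Suppose nonnegative numbers satisfy $t_k\le\mu\sum_j\alpha_{jk}t_j$ for all $k\ge1$, where $\mu\varepsilon\le1$. Let $t=\sum_{k\ge1}t_k$ and $t_{\rm in}=\sum_{k\ge1}\alpha_{k0}t_k\le\varepsilon t$. Summation gives $(1-\mu\varepsilon)t+\mu t_{\rm in}\le\mu\varepsilon t_0$, and hence $t_{\rm in}\le\mu\varepsilon^2t_0$.

Condition T1 says that $(\kappa+1)\varepsilon\le1$. Applying this observation to (9) gives
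$$\sum_k\alpha_{k0}N_k\le\varepsilon\rho_0,\qquad |W_0|\le\varepsilon^2 .$$

*The manufacturer.* Apply (7) with $k=0$ and $\Phi=\psi$. Put $P_0=EF_0(s-Y_0)$. We have $f_0(s-Y_0)\ge\rho_0F_0(s-Y_0)$. Also $E[F_0(s-Y_0)I_j]\le z_jP_0$, because $F_0(s-Y_0)$ is nonincreasing in $X_j$. Therefore
$$-\frac{\Pi''(s)}H\ge\rho_0P_0\big[(1-\varepsilon^2)^2-\varepsilon\big]\ge\frac{f_0(s)}{16}\prod_{k\ge1}q_k .$$
The last step uses $\varepsilon\le1/2$ and $P_0\ge F_0(s)\prod_{k\ge1}a_k$, where $a_k\ge q_k$.

If $n=1$, then $S_1''=R_1\ge0$, and (4) gives $J_1\le\alpha_{01}\rho_0$. Keeping only the event $I_1=0$ in the first term of (7), we get, for every $\varepsilon<1$,
$$-\frac{\Pi''(s)}H\ge a_1f_0(s)-\alpha_{10}J_1a_1F_0(s)\ge(1-\varepsilon^2)q_1f_0(s).$$

*Removing the smoothing.* In both cases $\Pi+c_0\psi$ is concave for a number $c_0>0$ that does not depend on the smoothing. Let the added variance tend to zero. The smoothed quantile maps converge pointwise, because the limiting quantiles are unique. They are contractions of modulus $\varepsilon$, so their fixed points converge, and so do the profits. Thus $\Pi+c_0\psi$ is concave in the original game.

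It follows that $\Pi$ is concave, and strictly concave on the support of $X_0$. Below that support, $\Pi(s)=us$. Above it, the retailers' stocks do not depend on $s$, and $\Pi'(s)=u-HP(D_0\le s)$ vanishes at most once. So $\Pi$ is constant on no interval, and its maximizer is unique. ∎

### Appendix C: Multiplicity and hardness

The local notation of Appendix B is not used here.

**Proof of Proposition 2.** The inequalities of Condition T2 are strict, so we may take $y^*$ rational and decrease $\varepsilon$ to a rational number. Note that $r\ge2$. Constants may depend on $\varepsilon,q,r,y^*$. The circuit of Steps 3 and 4 is chosen first, then the depth $M$, and finally the integer $L$.

*Step 1: Demands and responses.* Let $\xi_j$ be independent standard exponential variables conditioned to lie in $[0,L]$. Set
$$X_j=\frac{L-\xi_j}{\lambda_j},\qquad \lambda_0=1,\qquad y_j=(L-\lambda_jS_j)^+,\qquad \tau_{jk}=\frac{\alpha_{jk}\lambda_k}{\lambda_j}.$$
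Then $(X_j-S_j)^+=(y_j-\xi_j)^+/\lambda_j$. In particular, a channel with $y_j=0$ has no overflow.

For an unconditioned standard exponential $\xi$, let $\varphi_\tau(y)=-\ln Ee^{-\tau(y-\xi)^+}$. Direct integration gives, for $y\ge0$,
$$\varphi_1(y)=y-\ln(1+y),\qquad y-\frac1{\tau-1}\le\varphi_\tau(y)\le y\quad(\tau>1).\tag{10}$$

Each retailer $k$ will have at most $r$ feeders and a *bias* $b_k$ from a fixed finite subset of $(0,\ell)$. We choose a rational $q_k$ within $e^{-L}$ of $e^{-b_k}$. For large $L$, we have $q\le q_k<1$ and
$$y_k=\Big(b_k+e_k-\sum_j\varphi_{\tau_{jk}}(y_j)\Big)^+,\qquad |e_k|=O(e^{-L}),\qquad y_k\le\ell,\tag{11}$$
uniformly in $s$, where the sum is over feeders.

To see this, denote the sum by $\Sigma$ and put
$$p(t)=P\Big(\xi_k\ge t+\sum_j\tau_{jk}(y_j-\xi_j)^+\Big).$$
Equation (2) reads $p(L-\lambda_kS_k)=q_k$. Removing the conditioning changes each law by $e^{-L}$ in total variation. Hence $|p(t)-e^{-t-\Sigma}|\le(r+1)e^{-L}$ for $t\ge0$. If $L-\lambda_kS_k\ge0$, taking logarithms gives $y_k=b_k-\Sigma+O(e^{-L})$. Otherwise $y_k=0$ and $p(0)\le q_k$, so $b_k-\Sigma\le O(e^{-L})$. Finally, $q\le P(\xi_k\ge y_k)\le e^{-y_k}$. This proves (11).

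Choose a rational $q_0$ within $e^{-L}$ of $e^{-y^*}$, and let $s^\circ$ be the $q_0$-quantile of $X_0$. The same calculation gives $L-s^\circ=y^*+O(e^{-L})$.

*Step 2: The amplifier.* Write $\varphi=\varphi_1$ and $R=r/\varepsilon$. Condition T2 gives $(r\varphi'(y^*))^2>R$. Fix positive rational constants $g,\beta,\omega$ with
$$g^2>R,\qquad 8\omega\le\beta\le y^*/2,\qquad y^*+12\omega<\ell,\qquad r\varphi'\ge g\ \text{ on }[y^*-\beta,y^*+\beta].$$

Take an even number $M$ of layers of $r$ retailers each, with $\lambda=R^i$ in layer $i$. The manufacturer feeds all of layer 1, and each retailer of layer $i<M$ feeds all of layer $i+1$. All these rates equal $\varepsilon/r$, so all the corresponding $\tau_{jk}$ equal $1$. The bias is $y^*+\varphi(y^*)$ in layer 1 and $y^*+r\varphi(y^*)$ in the other layers. Both lie in $(0,\ell)$ by Condition T2.

Without the errors in (11), the first layer and the later layers would apply the maps
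$$y\mapsto(y^*+\varphi(y^*)-\varphi(y))^+,\qquad y\mapsto(y^*+r\varphi(y^*)-r\varphi(y))^+ .$$
Both are nonincreasing and $r$-Lipschitz, and both fix $y^*$. They send a point at distance $t$ from $y^*$ to a point at distance at least $\min(gt/r,\beta)$ and $\min(gt,\beta)$, respectively. Put
$$\delta=r\beta g^{-M},$$
and take $M$ large enough that $\delta\le\beta$. The composition of the $M$ maps is nondecreasing, and it sends $y^*\pm\delta$ to points at distance at least $\beta$ from $y^*$. The accumulated error is $O(r^Me^{-L})$.

Fix a retailer $k$ in the last layer. Put $x_0(s)=y_k(s)/\omega$ and $b^*=y^*/\omega$. For any $\eta\in(0,1/100]$, a choice $L=O(M+\ln(1/\eta))$ ensures
$$\begin{aligned}x_0&\ge b^*-\eta\ \text{ on }[0,s^\circ], & x_0(s^\circ-\delta)&\ge b^*+7,\\ x_0&\le b^*+\eta\ \text{ on }[s^\circ,\infty), & x_0(s^\circ+\delta)&\le b^*-7 .\end{aligned}\tag{12}$$

*Step 3: Gates.* The *value* of a retailer is $y_k/\omega$. It is a nonnegative continuous function of $s$. A *gate*
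$$x\approx(b-x^{(1)}-\dots-x^{(m)})^+$$
is a retailer whose value is within $\eta$ of the right side for all $s$. Its inputs are earlier values, possibly repeated. We implement it by a chain of $2m-1$ retailers of bias $\omega b$, following the recursion
$$t_1=(b-x^{(1)})^+,\qquad t_i'=(b-t_i)^+,\qquad t_{i+1}=(b-t_i'-x^{(i+1)})^+ .$$
Each of these retailers has at most two feeders. Without errors, $t_m$ is the required value. It therefore suffices that each retailer computes its expression with an error of at most $\eta_0$ inside the positive part, where $\eta_0=\eta/(2m_{\max})$ and $m_{\max}$ is the largest number of inputs of a gate.

The circuit will also contain *outputs*. An output is a single retailer with one feeder, and it feeds only the manufacturer. Let $n_c$ be the number of retailers in the circuit. Let $\Delta\ge2$ bound the number of outputs and the number of retailers that read any one value. Use the rate $\alpha=\varepsilon/\Delta$ on all links into circuit retailers, and give each output $o$ a rate $\alpha_{o0}\in[0,\alpha]$. All row and column sums of substitution rates are then at most $\varepsilon$.

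Let $Q$ be the least integer with $\alpha Q\ge1+4/(\omega\eta_0)$. Order the circuit retailers so that feeders come first and outputs last. Give the $i$th one the scale $\lambda=R^MQ^i$, except that all outputs get $\lambda_{\rm out}=R^MQ^{n_c}$. Every link into a circuit retailer has $\tau\ge\alpha Q$. By (10) and (11), the required accuracy $\eta_0$ holds once $L$ is large enough, and $L=O(M+\ln(1/\eta_0))$ suffices. Neither $Q$ nor $n_c$ depends on $M$.

*Step 4: Evaluating a formula.* Consider a formula in conjunctive normal form with $N$ variables and $m$ clauses, each with at most three literals. Take $\eta=1/(100(m+1))$. Start with $x_1\approx(b^*-x_0)^+$ and, for $i\le N$, use the gates
$$\bar x_i\approx(6-x_i)^+,\qquad A_i\approx(3-x_i)^+,\qquad B_i\approx(3-\bar x_i)^+,\qquad x_{i+1}\approx(12-6A_i-6B_i)^+ .$$
When $x_i\in[1,5]$, the value $x_{i+1}$ is within $19\eta$ of $12-6|x_i-3|$. Thus $x_{i+1}<1$ when $x_i\in\{1,5\}$, and $x_{i+1}>5$ when $x_i\in\{2,4\}$.

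By (12), $x_1$ maps some closed subinterval of $(s^\circ,s^\circ+\delta)$ onto $[1,5]$. A closed interval that $x_i$ maps onto $[1,5]$ contains two disjoint closed intervals that it maps onto $[1,2]$ and $[4,5]$. Each of these contains a closed interval that $x_{i+1}$ maps onto $[1,5]$. By induction we obtain a binary tree of nested intervals. Its leaves $\mathcal I_v$, for $v\in\{0,1\}^N$, are disjoint. On $\mathcal I_v$ we have $x_i\in[1,2]$ if $v_i=0$, and $x_i\in[4,5]$ if $v_i=1$.

For arbitrary $s$, define an assignment $v(s)$ by setting $v_i(s)=1$ exactly when $x_i(s)\ge3$. Let $B_i$ represent the $i$th variable and $A_i$ its negation. A literal that is false under $v(s)$ has value at most $2\eta$. On $\mathcal I_v$ we have $v(s)=v$, and every true literal has value at least $1-2\eta$.

For each clause add a gate $C\approx(\frac12-\text{sum of its literals})^+$. Add one more gate $C\approx(\frac12-x_1)^+$. Then add
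$$U\approx\Big(\tfrac12-\sum C\Big)^+,\qquad \bar U\approx(\tfrac12-U)^+,$$
and an output $o$ with value $x_o=(\frac14+e-\bar U)^+$, where $|e|\le\eta$.

If $s\le s^\circ$ or $v(s)$ violates a clause, some $C$ is at least $\frac12-7\eta$, so $\bar U\ge\frac12-9\eta$. If $s\in\mathcal I_v$ and $v$ satisfies the formula, every $C$ is at most $\eta$, so $\bar U\le(m+3)\eta$. Therefore:

(O1) $x_o(s)=0$ unless $s>s^\circ$ and $v(s)$ satisfies the formula.

(O2) $x_o\ge1/5$ on $\mathcal I_v$ for every satisfying assignment $v$.

We also use a gate $G\approx(b^*+1-x_0)^+$ and an output $o'$ with value $(\frac14+e-G)^+$. By (12):

(O3) $x_{o'}=0$ on $[s^\circ,\infty)$, and $x_{o'}(s^\circ-\delta)\ge1/5$.

*Step 5: The manufacturer's profit.* Only outputs feed the manufacturer, and the rates $\alpha_{o0}$ do not affect $S(s)$. At $s^\circ$ all outputs have value zero, so $D_0=X_0$ and $s^\circ$ is her best response. By Lemma 1, $s^\circ$ is her Nash stock. Write $\Pi=\pi+\Gamma$, where
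$$\pi(s)=us-HE(s-X_0)^+,\qquad\Gamma(s)=HE\min\{Y_0,(s-X_0)^+\}.$$
Her Nash profit is $\pi^\circ=\pi(s^\circ)=\max\pi$. Since $f_0\le2$, we have $\pi(s)\ge\pi^\circ-H(s-s^\circ)^2$. By (11),
$$0\le\Gamma(s)\le\frac{H\ell}{\lambda_{\rm out}}\sum_{o:\,x_o(s)>0}\alpha_{o0}.\tag{13}$$

Suppose $|s-s^\circ|\le\delta$ and $x_o(s)\ge1/5$. Then $L-s\le2y^*$. The event $\{\xi_o\le\omega/10,\ \xi_0\ge2y^*+\omega\}$ has probability bounded below by a positive constant. On this event $s-X_0\ge\omega$ and $Y_0\ge\alpha_{o0}\omega/(10\lambda_{\rm out})$. Hence, for a rational constant $c_1\in(0,\ell)$,
$$\Gamma(s)\ge c_1H\alpha_{o0}/\lambda_{\rm out}.\tag{14}$$

Fix a rational constant $\theta\in(0,c_1/(4\ell)]$ and put $\gamma=c_1H\alpha/\lambda_{\rm out}$. We have
$$\delta^2\lambda_{\rm out}=r^2\beta^2Q^{n_c}(R/g^2)^M,\qquad R<g^2 .$$
So some even $M=O(n_c\ln Q)$ gives $\delta\le\beta$ and $H\delta^2\le\theta\gamma/2$. With this $M$,
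$$\pi(s)\ge\pi^\circ-\theta\gamma/2\qquad\text{for }|s-s^\circ|\le\delta.\tag{15}$$

*Step 6: Part (c).* We reduce from 3-SAT. Set $\alpha_{o0}=\alpha$ and $\alpha_{o'0}=\theta\alpha$. By (O3), (14) and (15), $\Pi(s^\circ-\delta)>\pi^\circ$. By (O1) and (13), $\Pi\le\pi^\circ+\gamma/4$ on $[0,s^\circ]$.

If the formula is unsatisfiable, then $\Pi\le\pi^\circ$ on $[s^\circ,\infty)$, so every maximizer is below $s^\circ$. If it is satisfiable, then (O2), (14) and (15) give a stock with $\Pi\ge\pi^\circ+\gamma/2$, so every maximizer is above $s^\circ$. If instead we set $\alpha_{o'0}=0$, then $\max\Pi>\pi^\circ$ exactly when the formula is satisfiable.

The numbers $n_c,Q,M,L$ are polynomial in the size of the formula. All rates, scales and fractiles are rationals of polynomial length, computable in polynomial time. This proves (c).

*Step 7: Part (b).* Use the formula whose only clause is the $N$th variable, with $\alpha_{o0}=\alpha$ and $\alpha_{o'0}=0$. Now $\eta,\Delta,Q$ are constants and $n_c=O(N)$. Hence $n=n_c+rM=O(N)$.

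The tree of Step 4 has $2^{N-1}$ disjoint intervals at depth $N-1$. Each contains a point with $\Pi>\pi^\circ$ and a point with $\Pi\le\pi^\circ$. A component of $\{\Pi>\pi^\circ\}$ can therefore meet at most two of these intervals. So there are at least $2^{N-2}$ components. Each is a bounded open interval with $\Pi=\pi^\circ$ at its ends, and so contains a local maximum.

*Step 8: Part (a).* For each $v\in\{0,1\}^N$, take the formula of $N$ unit clauses that only $v$ satisfies. Attach its clause gates and an output $o_v$ to the same values $x_i$, and omit $o'$. By (O1), the open sets $\mathcal U_v=\{s:x_{o_v}(s)>0\}$ are disjoint. Outside their union, $\Pi\le\pi^\circ$.

The supremum of $\Pi$ on $\mathcal U_v$ depends continuously on $\alpha_{o_v0}$ and does not depend on the other output rates. It is at most $\pi^\circ$ at rate $0$ and at least $\pi^\circ+\gamma/2$ at rate $\alpha$. Choose each rate so that it equals $\pi^\circ+\gamma/2$. Each supremum is attained, because $\Pi\le\pi^\circ$ on the boundary of $\mathcal U_v$ and $\Pi\to-\infty$. This gives at least $2^N$ Stackelberg equilibria. ∎

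**Proof of the Corollary.** Suppose $2\varepsilon\ell>1$. Choose $\ell'\in(1/(2\varepsilon),\ell)$, put $r=\lfloor2\ell'/(y^*)^2\rfloor$, and let $y^*\to0$. The first expression in Condition T2 tends to $2\varepsilon\ell'>1$. The second is at most $y^*+\ell'$, which is eventually below $\ell$.

Suppose instead that $\varepsilon d>1$. Take $r=d$, then $y^*$ large, and then $q$ small. In both cases Condition T2 holds. The bounds follow from Propositions 1 and 2, together with $\varepsilon^*\le1$. ∎

### Appendix D: Positive wholesale margins

**Proof of Proposition 3.** Put $B=\alpha_{01}(w_1-c)$, so that $0<B<u<H$. The profit decreases for $s\ge1$, so consider $s\in[0,1]$.

First let $\sigma=0$. Then $S_1=\alpha_{01}(q_1-s)^+$, and (1) equals $\max(\Pi_a,\Pi_b)$, where
$$\Pi_a(s)=us-\frac{Hs^2}2,\qquad\Pi_b(s)=\Pi_a(s)+B\int_s^{q_1}(1-x)\,dx .$$
These strictly concave parabolas peak at $s_a=u/H$ and $s_b=(u-B)/(H-B)<s_a$, whatever $q_1$ is. For $q_1=s_b$ the unique maximizer of the profit is $s_a$, and for $q_1=s_a$ it is $s_b$. For every $q_1$, the profit at the midpoint $\bar s=(s_a+s_b)/2$ is below the maximum by at least $(H-B)(s_a-s_b)^2/8$.

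For $\sigma>0$, both $D_1$ and its quantile rise by at most $\sigma$. So the profit changes by at most $(w_1-c)\sigma$, uniformly in $s$ and $q_1$. For small $\sigma$, the point $\bar s$ is therefore never optimal, and the continuous function
$$q_1\mapsto\max_{[0,\bar s]}\Pi-\max_{[\bar s,1]}\Pi$$
changes sign on $[s_b,s_a]$. At a zero of this function there is a maximizer on each side of $\bar s$. ∎
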